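\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Semidefinite programming for two populations\\ in proportional dimensions: a cavity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the max-cut semidefinite program of Zhou (2023), which partitions a sample of size $n$ from two populations in $\R^p$ using the centered Gram matrix. Its known guarantees require the signal-to-noise ratio to exceed an unspecified constant. We analyze the program at constant signal-to-noise ratio when $p\asymp n$, the cluster sizes are comparable, and the two covariance matrices are well conditioned. For Gaussian noise, we show that its value and its solutions are described by a deterministic variational problem. Under a condition that excludes outlying covariance eigenvalues, we deduce an explicit sharp threshold for the solution to be correlated with the partition. For balanced clusters with isotropic noise, we obtain the limiting misclassification rate everywhere above the threshold. The last two results also hold for independent bounded features whose individual mean differences vanish. For two equal groups and markers of frequency near $1/2$, with average squared frequency difference $\gamma$, the threshold is exactly $np\gamma^2=1$. The usual Gaussian comparison argument does not apply to this program. We use instead the fact that its solutions can be approximated from few matrix--vector products and a hint of low entropy.
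\end{abstract}

\section{Introduction}
Suppose that $n$ individuals come from two populations and that each is typed at $p$ markers. The labels are hidden, and the population means $\mu^{(1)},\mu^{(2)}\in\R^p$ differ only slightly at a typical marker. Write
\[
\mu=\mu^{(1)}-\mu^{(2)},\qquad \gamma=|\mu|^2/p,
\]
so that $\gamma$ is the average quality of a marker. Two questions go back to \cite{CHRZ,BCFZ}. How large must the data size $np$ be before the sample can be partitioned? How accurate is the partition at a given data size? We study both for the semidefinite program (SDP) proposed by Zhou \cite{Zhou23}.

\noindent{\bf Estimators.}
Let $X\in\R^{n\times p}$ be the data matrix. The clusters $\C_1,\C_2$ have sizes $w_1n,w_2n$, and $\bar x\in\{-1,1\}^n$ is their membership vector. Put $E_n=\one\one^T$ and $Y=(I-E_n/n)X$. The estimator $\hat Z$ is any solution of
\begin{equation}\label{sdp}
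\text{maximize }\ \ip{YY^T-\lambda E_n,Z}\quad\text{subject to}\quad Z\succeq0,\ \diag(Z)=I,
\qquad \lambda=-\frac{\tr(YY^T)}{n(n-1)}.
\end{equation}
This is the Goemans--Williamson relaxation \cite{GW} of a cut problem. Individuals are classified by the signs of the leading eigenvector $\hat x$ of $\hat Z$.

\noindent{\bf Signal-to-noise ratios.}
In \cite{Zhou23,Zhou24} the error of \eqref{sdp} is shown to be small when $p\gamma\wedge np\gamma^2$ is large and the two covariance matrices have similar traces. The constants are not determined. The simulations in \cite{Zhou23} show more: success rates above $60\%$ appear once $np\gamma^2$ passes about $1$, and then grow along a smooth curve. In that range a constant fraction of the sample is misclassified, so an explanation has to describe the solution of the SDP itself.

\subsection{Contributions}
Throughout, $p\asymp n$, $|\mu|$ is bounded, the clusters have comparable sizes, and the covariance matrices $\Sigma_1,\Sigma_2$ are well conditioned.

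(a) For Gaussian noise, Theorem~\ref{general} reduces \eqref{sdp} to a deterministic variational problem. The covariance matrices need not commute or have similar traces.

(b) Theorem~\ref{threshold} gives the sharp threshold for $\hat Z$ to be correlated with the partition, provided that an explicit resolvent of $\Sigma_1,\Sigma_2$ is bounded.

(c) For balanced clusters and isotropic noise, Theorem~\ref{exact} gives the limiting misclassification rate of $\hat x$ at every constant signal-to-noise ratio above the threshold.

Parts (b) and (c) hold both for Gaussian noise and for independent bounded features with $\|\mu\|_\infty\to0$.

\subsection{Notations and organizations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The rows of a matrix $S$ are $S_i$, their average is $\bar S$, and $S^\circ$ has rows $S_i-\bar S$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $W_2$ is the quadratic Wasserstein distance. ``With high probability'' (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on the constant $L$ below, unless indicated otherwise.

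Section~\ref{sec:theory} states the results, and Section~\ref{sec:outline} outlines the proof of Theorem~\ref{general}. Sections~\ref{sec:threshold} and~\ref{sec:exact} prove the other two theorems for Gaussian noise. Technical proofs, including the passage to bounded features, are in the appendix.

\section{Theory}\label{sec:theory}
\begin{definition}[Data generative process]\label{model}
For $i\in\C_a$, let $X_i=\mu^{(a)}+\Z_i$, where the $\Z_i$ are independent and centered, with covariance $\Sigma_a$. For a constant $L$,
\[
w_a\ge L^{-1},\qquad L^{-1}\le p/n\le L,\qquad L^{-1}I\preceq\Sigma_a\preceq LI,\qquad |\mu|\le L .
\]
We speak of \emph{Gaussian noise} if the $\Z_i$ are Gaussian. We speak of \emph{product noise} if all entries of $\Z$ are independent and bounded by $L$, and $\|\mu\|_\infty\to0$.
\end{definition}

Let $u\in\R^n$ equal $w_2$ on $\C_1$ and $-w_1$ on $\C_2$, so that $Y=u\mu^T+\Z^\circ$. Put
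\[
T=\frac1n\sum_aw_a\tr\Sigma_a,\qquad A=\frac{YY^T+TE_n}{n},\qquad F(Z)=\frac{\ip{A,Z}}n,
\]
and let $\OPT$ be the maximum of $F$ over the feasible set of \eqref{sdp}. W.h.p.\ $\|A\|\le C$. Also $\lambda=-T+o_P(1)$. Hence $F$ is the objective of \eqref{sdp} divided by $n^2$, up to a uniform $o_P(1)$. The only property of $\hat Z$ that we use is $F(\hat Z)\ge\OPT-o_P(1)$. For $S\in\R^{n\times r}$,
\begin{equation}\label{bilinear}
F(SS^T)=\max_{V\in\R^{p\times r}}\B(S,V),\qquad
\B(S,V)=T|\bar S|^2+\frac2n\ip{S,YV}-\|V\|_F^2,
\end{equation}
with the maximum at $V=Y^TS/n$. The next definition replaces the noise in \eqref{bilinear} by two Gaussian fields. One acts on a typical row of $S$ and the other acts on $V$.

\begin{definition}[Cavity systems]\label{cavity}
A cavity system of rank $r$ consists of a random label $a\in\{1,2\}$ with law $(w_1,w_2)$, random vectors $s,g\in\R^r$ with $|s|\le1$, and square integrable random matrices $V,\Gamma\in\R^{p\times r}$. With
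\[
Q_b=\E\big[\one_{a=b}(s-\E s)(s-\E s)^T\big],\qquad R_b=\E V^T\Sigma_bV,
\]
we require the following.
\begin{enumerate}
\item[(i)] Given $a$, the law of $g$ is $N(0,R_a)$.
\item[(ii)] $\Gamma$ has the law of $n^{-1/2}\sum_b\Sigma_b^{1/2}\Omega_bQ_b^{1/2}$, where $\Omega_1,\Omega_2$ are independent standard Gaussian $p\times r$ matrices.
\item[(iii)] The covariance matrix of the $pr$ entries of $V$ has operator norm at most $n^{-1/3}$.
\end{enumerate}
Put $m_b=\E[s\mid a=b]$ and $m=w_1w_2(m_1-m_2)$. The value of the system is
\[
\val=T|\E s|^2+2\E\ip{s,g}+2\E\ip{V,\mu m^T+\Gamma}-\E\|V\|_F^2,
\]
and $\mathcal P_{n,r}$ is the supremum of $\val$ over systems of rank $r$.
\end{definition}
Only the laws of $(a,s,g)$ and $(V,\Gamma)$ matter. The zero system has value $0$, and $\val\ge0$ implies $\E\|V\|_F^2\le C$.

\subsection{Main results}
\begin{theorem}[Reduction to cavity systems]\label{general}
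Assume Definition~\ref{model} with Gaussian noise. Then $\OPT\ge\mathcal P_{n,r}-o_P(1)$ for each fixed $r$. For every $\ve>0$ there is $r=r(\ve,L)$ such that w.h.p.\ the following holds. We have $|\OPT-\mathcal P_{n,r}|<\ve$. Moreover, there are $S\in\R^{n\times r}$ with unit rows and a cavity system of rank $r$ with $\val>\mathcal P_{n,r}-\ve$ such that, for $Z=\hat Z$ and $b=1,2$,
\begin{equation}\label{close}
\|Z-SS^T\|_F<\ve n,\qquad
W_2\Big(\frac1{|\C_b|}\sum_{i\in\C_b}\delta_{S_i},\ \mathrm{Law}(s\mid a=b)\Big)<\ve .
\end{equation}
\end{theorem}

To state the threshold, consider numbers $K_1,K_2>0$ with $\sum_aw_aK_a\Sigma_a\prec I$, and put
\[
G=\Big(I-\sum_aw_aK_a\Sigma_a\Big)^{-1},\qquad D_a=\frac1{K_a}+\frac1n\tr(\Sigma_aG),\qquad \bar D=w_1D_1+w_2D_2 .
\]
The function $\bar D$ is strictly convex in $(K_1,K_2)$ and diverges at the boundary of its domain. Evaluate these quantities at its minimizer, and define
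\begin{equation}\label{Theta}
\Theta=\mu^TG\mu+\frac{(D_1-D_2)^2}{\bar D-T}-\frac1{w_1K_1}-\frac1{w_2K_2}.
\end{equation}

\begin{theorem}[Sharp threshold]\label{threshold}
Assume Definition~\ref{model} with Gaussian or product noise, and suppose $\|G\|\le L$. Fix $\theta>0$.
\begin{enumerate}
\item[(a)] If $\Theta\le-\theta$, then $\OPT=\bar D+o_P(1)$ and $\|\hat Z\|_F=o_P(n)$. In particular $u^T\hat Zu=o_P(n^2)$.
\item[(b)] If $\Theta\ge\theta$, then w.h.p.\ $\OPT\ge\bar D+c$ and $u^T\hat Zu\ge cn^2$, where $c=c(\theta,L)>0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussions.}
In case (a), the loss $\|\hat Z-\bar x\bar x^T\|_1/n^2=1-\bar x^T\hat Z\bar x/n^2$ of \cite{Zhou23} tends to $1$, as it does for $Z=I$. In case (b), one of the top $O(1)$ eigenvectors of $\hat Z$ has constant correlation with $u$. We always have $\tr G^2\le Cn$, by \eqref{foc} below. So $\|G\|$ is bounded if, for example, each $\Sigma_a$ repeats a block of fixed size along the diagonal.

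For $\Sigma_1=\Sigma_2=\sigma^2I$, the condition $\Theta>0$ reads
\[
np\gamma^2>\sigma^4/(w_1w_2)^2 .
\]
With $w_a=1/2$ and $\sigma^2=1/4$ this is $np\gamma^2>1$, the value seen in \cite{Zhou23}.

The second term of \eqref{Theta} shows how unequal covariances interact with centering. Let $\Sigma_a=\sigma_a^2I$ and $\alpha=p/n$. Then $\bar D=H^2$ and $1/K_a=\sigma_aH$, where $H=\sum w_a\sigma_a+(\alpha\sum w_a\sigma_a^2)^{1/2}$. For fixed $\sigma_1\ne\sigma_2$ and large $\alpha$, the second term has order $\alpha^{3/2}$ and the negative terms have order $\alpha^{1/2}$. Thus $\hat Z$ is correlated with the partition even when $\mu=0$.

For the last result, let $z\sim N(0,1)$ and $\alpha,\rho>0$. For $f=f(z)\in[-1,1]$, put
\[
\Psi(f)=\Big(\E zf+\sqrt{\rho(\E f)^2+\alpha\E f^2}\Big)^2+\Big(\E\sqrt{1-f^2}+\sqrt{\alpha\E(1-f^2)}\Big)^2 .
\]

\begin{theorem}[Exact error: balanced isotropic case]\label{exact}
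Assume Definition~\ref{model} with Gaussian or product noise. Suppose that $w_1=w_2$, $\|\Sigma_a-\sigma^2I\|\to0$, $p/n\to\alpha$ and $p\gamma/(4\sigma^2)\to\rho$, where $\rho^2>\alpha$. Then $\Psi$ has a unique maximizer $f$ with $\E f>0$. Put
\[
m=\E f,\qquad q=\E f^2,\qquad \nu=\frac{\rho m}{\sqrt{\rho m^2+\alpha q}} .
\]
There is a random $\hat y\in\R^n$ such that $\|\hat Z-\hat y\hat y^T\|_F=o_P(n)$ and the empirical law of $(\bar x_i\hat y_i)_i$ converges in probability to the law of $f(z)$. Moreover, in probability,
\[
\OPT\to\sigma^2\Psi(f),\qquad \frac{\|\hat Z-\bar x\bar x^T\|_1}{n^2}\to1-m^2,\qquad |\cos\angle(\hat x,\bar x)|\to\frac m{\sqrt q},
\]
and the fraction of individuals misclassified by the signs of $\hat x$, up to a global sign, tends to $\Phi(-\nu)$.
\end{theorem}

\noindent{\bf Discussions.}
The maximizer lies in the three-parameter family \eqref{kkt}. For Gaussian noise, an oracle that knows the means has error $\Phi(-\sqrt\rho)$, whereas
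\[
\frac{\rho}{\nu^2}=1+\frac q{m^2}\lim\frac{4\sigma^2}{n\gamma}.
\]
This is the exact distance from the oracle curve discussed in \cite{BCFZ,Zhou23}. It is positive whenever $n\gamma$ stays bounded.

\subsection{Related work}
Exponential error bounds for clustering by SDP appear in \cite{FC,GV,Zhou24}. Sharp constants are known for isotropic Gaussian mixtures when the error is small \cite{CY,Nda,SPR}. For balanced isotropic Gaussian mixtures, $\rho^2=\alpha$ is the spectral threshold \cite{BBP} and the information-theoretic one \cite{BMVVX}.

The closest earlier results concern Wigner noise, which we do not treat. Montanari and Sen \cite{MS} located the detection threshold of the SDP there. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted its error by the non-rigorous cavity method. The picture of a rank-one part plus a diffuse part is theirs, and \eqref{kkt} has the form of their equation.

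For convex programs over vectors, exact asymptotics often follow from Gaussian comparison \cite{TOH}. For \eqref{bilinear}, the comparison would need $\ip{S^T(S-S'),V^T(V-V')}\ge0$ whenever $S^TS=S'^TS'$ and $V^TV=V'^TV'$. This fails in rank two: take orthonormal columns, and rotate $S$ and $V$ by small opposite angles.

We borrow several other tools. Gaussian conditioning along an iteration is due to Bolthausen \cite{Bol}. Bayati and Montanari \cite{BM} studied a convex estimator through an algorithm that converges to it. The query model is that of \cite{SER}, and the dual solver is that of Arora and Kale \cite{AK}. Conditioning to remove large covariances follows \cite{RT}. Our sums of iterates resemble the Gaussian waves of \cite{CGHV}, and the replacement of non-Gaussian entries follows \cite{CH}.

\section{Outline of the arguments for proving Theorem~\ref{general}}\label{sec:outline}
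The noise is Gaussian in this section. Theorem~\ref{general} follows from two propositions.

\begin{proposition}[Cavity values are attained]\label{lower}
Fix $r$ and $\ve>0$, and take any sequence of cavity systems of rank $r$ with $\val\ge0$. W.h.p.\ there are matrices $S,\hat V$, with a number of columns bounded independently of $n$, such that
\[
\max_i|S_i|\le1,\qquad\|\hat V\|_F\le C,\qquad\B(S,\hat V)\ge\val-\ve .
\]
If the rows of $\E V$ tend to zero uniformly, then so do those of $\hat V$, in probability.
\end{proposition}
Since $A\succeq0$, raising the diagonal of $SS^T$ to $I$ gives $\OPT\ge\val-\ve$.

\begin{proposition}[Solutions give cavity systems]\label{upper}
For every $\ve>0$ there are $r$ and $\ve'>0$ such that w.h.p.\ the following holds. For every feasible $Z$ with $F(Z)\ge\OPT-\ve'$, there are $S\in\R^{n\times r}$ with unit rows and a cavity system of rank $r$ that satisfy $|s|=1$, $|\val-\OPT|<\ve$ and \eqref{close}.
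\end{proposition}

Both proofs use procedures that know $\mu,u,\Sigma_a$ and see the noise only through matrix--vector products. These procedures serve only in the analysis.

Let $W$ be a standard Gaussian matrix, and let $\omega=(\omega_{lk})$ be an independent standard Gaussian array. A \emph{right query} is a unit vector $v_k$ orthogonal to the earlier right queries. It may depend on earlier answers and on private randomness. Its answer is
\[
z_k=\Big(I-\sum_ly_ly_l^T\Big)Wv_k+\sum_l\omega_{lk}y_l,
\]
where the sums run over the earlier left queries. \emph{Left queries} $y_l$ and their answers $z_l'$ are defined symmetrically, with $W^T$ in place of $W$.

\begin{lemma}\label{query}
Each answer is a standard Gaussian vector independent of the past. The answers determine $Wv_k$ and $W^Ty_l$, and
\begin{equation}\label{split}
y_l^TWv_k=\ip{y_l,z_k}+\ip{z_l',v_k}-\omega_{lk}.
\end{equation}
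There is a standard Gaussian matrix $\tilde W$, independent of the answers and the private randomness, such that the rank of $W-\tilde W$ is at most the number of queries.
\end{lemma}
\begin{proof}
Let $P,P'$ project onto the orthogonal complements of the left and right queries made so far. By induction, $PWP'$ is conditionally a standard Gaussian matrix on these subspaces. Each $\omega_{lk}$ is used once, so each answer is conditionally standard Gaussian. If $y_l$ precedes $v_k$, then $\ip{z'_l,v_k}=y_l^TWv_k$ and $\ip{y_l,z_k}=\omega_{lk}$. The other order is symmetric. This proves \eqref{split} and recovers the products. Finally, take $\tilde W=PWP'+W'-PW'P'$, with $W'$ an independent copy of $W$.
\end{proof}

Write the block of $\Z$ on $\C_a$ as $W^{(a)}\Sigma_a^{1/2}$, and let $S^\circ_{\C_a}$ be the corresponding block of $S^\circ$. To \emph{query $S$ and $V$} means to query $W^{(a)}$, for both $a$, at the orthonormalized columns of $S^\circ_{\C_a}$ and $\Sigma_a^{1/2}V$. A product with $A$ therefore costs four queries. Let $\sqrt nH'_a$ and $H_a$ hold the coordinates of these columns in the bases of queries, and let $\mathsf Z'_a,\mathsf Z_a$ hold the answers. Then
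\[
H_a^TH_a=V^T\Sigma_aV,\qquad H_a'^TH_a'=(S^{\circ}_{\C_a})^TS^\circ_{\C_a}/n .
\]
Suppose that $o(n)$ queries are made, $\|S\|_F=O(\sqrt n)$ and $\|V\|_F=O(1)$. The part of $\omega$ that is used has operator norm $o_P(\sqrt n)$, so \eqref{split} gives
\begin{equation}\label{decouple}
\frac1n\ip{S^\circ,\Z V}=\frac1n\sum_a\ip{S^\circ_{\C_a},\mathsf Z_aH_a}+\Big\langle V,\ \frac1{\sqrt n}\sum_a\Sigma_a^{1/2}\mathsf Z'_aH'_a\Big\rangle+o_P(1).
\end{equation}
The two terms correspond to the fields $g$ and $\Gamma$.

For Proposition~\ref{lower}, we let each pair $(S,V)$ respond to the fields created by the previous pair. This iteration need not converge, but a superposition of its iterates attains the cavity value.

For Proposition~\ref{upper}, we find a nearly optimal dual solution $D$ with $O(\log^3n)$ queries. Every nearly optimal $Z$ is concentrated on the lowest eigenvectors of $D-A$, which span a small fraction of $\R^n$. A weak hint therefore suffices to find $Z$ by further queries, and it barely changes the law of the answers. Then \eqref{decouple} applies to $Z$. Full proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

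\section{Proof of Theorem~\ref{threshold} for Gaussian noise}\label{sec:threshold}
Comparison with $K_1=K_2=1/(2L)$ gives $\bar D\le C$. Hence $c\le K_a\le C$ and $\bar D-T\ge\sum_aw_a/K_a\ge c$. The first-order conditions are
\begin{equation}\label{foc}
K_a^2\sum_b\frac{w_b}n\tr(\Sigma_aG\Sigma_bG)=1,\qquad a=1,2 .
\end{equation}
Every cavity system satisfies
\begin{equation}\label{squares}
\begin{split}
\bar D-\val={}&\E D_a(1-|s|^2)+\E K_a^{-1}|s-m_a-K_ag|^2+\E\|G^{-1/2}V-G^{1/2}(\mu m^T+\Gamma)\|_F^2\\
&+(\bar D-T)\Big|\E s+\frac{D_1-D_2}{\bar D-T}\,m\Big|^2-\Theta|m|^2 .
\end{split}
\end{equation}
Indeed, by (i) and (ii) of Definition~\ref{cavity}, the second and third terms add up to
\[
\E D_a(|s|^2-|m_a|^2)+\E(D_a-K_a^{-1})|m_a-\E s|^2+\mu^TG\mu\,|m|^2+T|\E s|^2-\val .
\]
Substituting $m_1=\E s+m/w_1$ and $m_2=\E s-m/w_2$ gives \eqref{squares}.

We next build a system of rank $r+1$ for which the first four terms are small. Let $z_0\sim N(0,1)$ and $z\sim N(0,I_r)$ be independent of each other and of $a$. For small $\eta>0$, put
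\[
s_0=\eta^3y_a+\eta^2z_0\one_{|z_0|\le1/\eta},\qquad s=\Big(s_0,\sqrt{1-s_0^2}\,\frac z{|z|}\Big).
\]
The bounded numbers $y_1,y_2$ are chosen so that $m=(\eta^3,0,\dots,0)$ and the fourth term of \eqref{squares} vanishes. This fixes the law of $\Gamma$. Take $V=G(\mu m^T+\Gamma)$, which satisfies (iii) since $\|G\|\le L$, and $g=R_a^{1/2}(z_0,z)$. The matrices $Q_a/w_a$ have the form
\[
\diag\big(\eta^4(1+O(\eta^2)),\ r^{-1}(1+O(\eta^4))I_r\big).
\]
By \eqref{foc}, so do the matrices $K_a^2R_a$. The second term of \eqref{squares} is therefore $O(\eta^8+1/r)$, and the first and third vanish. Thus
\begin{equation}\label{gain}
\val=\bar D+\Theta\eta^6-O(\eta^8+1/r).
\end{equation}

If $\Theta\ge\theta$, then \eqref{gain} and Proposition~\ref{lower} give $\OPT\ge\bar D+c$. By \eqref{squares}, the system that Proposition~\ref{upper} attaches to $\hat Z$ has $\Theta|m|^2\ge c-\ve$. Since $\Theta\le C$ and $u^T\hat Zu/n^2=|m|^2+O(\ve)$, part (b) follows.

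If $\Theta\le-\theta$, then \eqref{squares}, \eqref{gain} and the two propositions give $\OPT=\bar D+o_P(1)$. For the system attached to $\hat Z$, every term of \eqref{squares} is then $O(\ve)$. Hence $\E|s-K_ag|^2=O(\ve)$. As $|s|=1$ and $g$ has bounded moments, $\mathrm{Var}(|g|^2\mid a)=2\|R_a\|_F^2$ tends to zero with $\ve$, uniformly in the rank. So does $\|\E ss^T\|_F$, which equals $\|\hat Z\|_F/n+O(\ve)$. This proves (a). \qed

\section{Proof of Theorem~\ref{exact} for Gaussian noise}\label{sec:exact}
By scaling, and at the cost of changing $A$ by $o_P(1)$ in norm, assume $\Sigma_a=I$. Put $\mu_0=\mu/2$. We argue as if $p/n=\alpha$ and $|\mu_0|^2=\rho$ exactly. This amounts to rescaling $T,\Gamma,\mu$ by $1+o(1)$, which changes nonnegative cavity values by a uniform $o(1)$.

For a maximizer $f$ of $\Psi$, let $m,q,\nu$ be as in the theorem, and put
\begin{gather*}
j=\E zf,\quad t=\sqrt{1-f^2},\quad N=\sqrt{\rho m^2+\alpha q},\quad U=j+N,\quad U'=\E t+\sqrt{\alpha(1-q)},\\
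h=z+\nu,\qquad K=Ut/U',\qquad e=(\E K^2/\alpha)^{1/2},\qquad b=1/e-\alpha/N .
\end{gather*}
Then $\Psi(f)=U^2+U'^2$, and $U=\E K+\alpha e$ when $q<1$. The following lemmas are proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{maximizer}
If $\rho^2>\alpha$, then $\Psi$ has a maximizer with $m>0$. Every such maximizer satisfies $q<1$, $b>0$ and
\begin{equation}\label{kkt}
h=\frac{U'}{U}\frac f{\sqrt{1-f^2}}+bf=\frac fK+bf .
\end{equation}
In particular, $f$ is an odd and strictly increasing function of $h$.
\end{lemma}

\begin{lemma}\label{stability}
For such a maximizer there is $\chi\in\R$ with
\[
\E K(1-\chi f)^2+\frac{e(\chi q-m)^2}q<\frac{eN^2}{\rho q}.
\]
\end{lemma}

\noindent{\bf The reference column.}
Code the label as $x=\pm1$. Let $\zeta\sim N(0,1)$ be independent of $x$, and evaluate $f,t,K$ at $z=x\zeta$. Let $\Gamma_0\sim N(0,qI_p/n)$, and put
\[
s_0=xf,\qquad v_0=(m\mu_0+\Gamma_0)/N .
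\]
Then $\E s_0=0$ and $\E|v_0|^2=1$. Take independent $z'\sim N(0,I_r)$ and $\Gamma'\in\R^{p\times r}$, the latter with independent $N(0,(1-q)/(rn))$ entries. Then
\[
s=\Big(s_0,\frac{tz'}{|z'|}\Big),\quad g=\Big(U\zeta,\frac{U'z'}{\sqrt r}\Big),\quad V=\Big(Uv_0,\frac{U'\Gamma'}{\sqrt{\alpha(1-q)}}\Big),\quad\Gamma=(\Gamma_0,\Gamma')
\]
is a cavity system, and its value tends to $U^2+U'^2$ as $r\to\infty$. Hence $\OPT\ge\Psi(f)-o_P(1)$.

\noindent{\bf Coupling with an arbitrary system.}
Take any cavity system, and call its row variable $y$. We can realize $\zeta$ jointly Gaussian with $g$, and $\Gamma_0$ jointly Gaussian with $\Gamma$, so that $(g,\zeta)$ is independent of $x$ and
\begin{equation}\label{join}
\E g\zeta=\E V^Tv_0,\qquad \E\Gamma^T\Gamma_0=\alpha\E ys_0 .
\end{equation}
To see this, write $g=R^{1/2}z_1$ and $\Gamma=\Omega Q^{1/2}/\sqrt n$, where $R=\E V^TV$, $Q=\mathrm{Cov}(y)$, and $z_1,\Omega$ are standard Gaussian. For $\theta_1,\theta_2$ in the unit ball of $\R^r$, let $\zeta$ be $\ip{\theta_1,z_1}$ and let $\Gamma_0$ be $\sqrt{q/n}\,\Omega\theta_2$, each plus independent Gaussian noise that restores its variance. Using pseudoinverses, consider
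\[
(\theta_1,\theta_2)\mapsto\big(R^{-1/2}\E V^Tv_0,\ (qQ)^{-1/2}\E ys_0\big).
\]
This map is continuous. By Cauchy--Schwarz it sends the product of the two balls into itself. A Brouwer fixed point gives \eqref{join}.

\noindent{\bf A dual certificate.}
Let $D=U(1/K+1/e)$. By \eqref{kkt}, $Ds_0=U(\zeta+\nu x+\alpha s_0/N)$. Thus $\E Ds_0^2=U^2$. Also $\E Dt^2=U'^2$, so $\E D=\Psi(f)$. It follows that $\Psi(f)-\val$ equals $\E D(1-|y|^2)$ plus the sum, over the $r$ columns of the system, of the quadratic form
\[
\mathcal Q=\E Dy^2-\alpha(\E y)^2-2\E yg+\E|V|^2-2\E\ip{V,m'\mu_0+\Gamma},\qquad m'=\E xy .
\]
Here $y,g,V,\Gamma$ denote a single column. By \eqref{join}, the associated bilinear form between this column and $(s_0,U\zeta,Uv_0,\Gamma_0)$ equals $(U-j-N)\E\ip{V,v_0}=0$. We may therefore subtract a multiple of the reference column, without changing $\mathcal Q$, so that $\E\ip{V,v_0}=0$. The new $g$ is independent of $(x,\zeta)$. The relations \eqref{join}, $\E g^2=\E|V|^2$ and $\E|\Gamma|^2=\alpha\mathrm{Var}(y)$ persist.

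Put $\tilde y=y-Kg/U$ and $\beta=\E ys_0/q$. Using $U=\E K+\alpha e$,
\[
\mathcal Q=U\E\frac{\tilde y^2}K+\frac Ue\E y^2-\alpha(\E y)^2+\frac{\alpha e}U\E|V|^2-2\E\ip{V,m'\mu_0+\Gamma}.
\]
The part of $m'\mu_0+\Gamma$ orthogonal to $v_0$ in $L^2$ has squared norm
\[
\alpha(\mathrm{Var}(y)-q\beta^2)+\rho\alpha q(m'-\beta m)^2/N^2 .
\]
Minimizing over $V\perp v_0$ and using $U/e\ge\alpha$, we get
\begin{equation}\label{cert}
\frac{\mathcal Q}U\ge\E\frac{\tilde y^2}K+\frac{q\beta^2}e-\frac{\rho q}{eN^2}(m'-\beta m)^2 .
\end{equation}
Now $m'-\beta m=\E(x-\chi s_0)\tilde y+(\chi q-m)\beta$. By Cauchy--Schwarz and Lemma~\ref{stability}, the last term of \eqref{cert} is at most a fixed fraction, less than one, of the sum of the first two. Since $K$ is bounded, $\mathcal Q\ge c_0\E\tilde y^2$ with $c_0=c_0(\alpha,\rho)>0$. Summing over columns gives
\begin{equation}\label{curvature}
\Psi(f)-\val\ge c_0\E|y-\mathbf c\,s_0-tg'|^2,
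\end{equation}
where $\mathbf c\in\R^r$ is deterministic and $g'\sim N(0,R')$ is independent of $(x,\zeta)$. By Proposition~\ref{upper}, $\OPT\to\Psi(f)$.

\noindent{\bf The solution.}
Apply \eqref{curvature} to the system attached to $\hat Z$, for which $|y|=1$ and the left side is $O(\ve)$. The vector $y^\sharp=\mathbf cs_0+tg'$ has bounded second moment $q|\mathbf c|^2+(1-q)\tr R'$. So all its moments are bounded, and $|y^\sharp|^2\to1$ in $L^2$ as $\ve\to0$, uniformly in $r$.

Given $(x,\zeta)$, the variance of $|y^\sharp|^2$ is at least $2t^4\|R'\|_F^2$, and its mean is $|\mathbf c|^2f^2+(1-f^2)\tr R'$. Hence $\|R'\|_F\to0$. Since $f^2$ is not constant, also $|\mathbf c|\to1$. Therefore $\ip{y,\mathbf c}-s_0\to0$ in $L^2$, and $\ip{y,y'}-s_0s_0'\to0$ in $L^2$ for an independent copy $(y',s_0')$. By \eqref{close}, the vector $\hat y=S\mathbf c$ has the asserted properties when $\ve\to0$ slowly enough.

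These properties determine the law of $f(z)$. As $f$ is increasing, the maximizer is unique. The limits of the loss and of the angle follow, the latter by the Davis--Kahan theorem. Finally, $f(z)$ has no atom at zero, and $\mathbb P(f<0)=\mathbb P(h<0)=\Phi(-\nu)$. \qed

\section{Conclusion}
For $p\asymp n$, comparable cluster sizes and well-conditioned covariances, we have located the threshold of the centered max-cut SDP when $G$ is bounded, and computed its error in the balanced isotropic case. Several questions remain. We have not shown that the cavity problem has a unique solution in general, so we have no explicit error curve for unbalanced or anisotropic data. Theorem~\ref{threshold} concerns the matrix $\hat Z$, and does not say that its leading eigenvector gives a useful partition. The regime $p/n\to\infty$, and features that are both dependent and non-Gaussian, are not covered.

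\appendix

\section{Proof of Proposition~\ref{lower}}\label{app:lower}
We repeatedly use the following bound. If $\|A\|\le C$, $\|S\|_F,\|S'\|_F\le C\sqrt n$ and $\|V\|_F\le C$, then
\begin{equation}\label{lip}
|F(SS^T)-F(S'S'^T)|+|\B(S,V)-\B(S',V)|+\frac{\|SS^T-S'S'^T\|_F}n\le\frac{C\|S-S'\|_F}{\sqrt n}.
\end{equation}

\noindent{\bf Step 1: regularization.}
Replace $(V,\Gamma)$ by a jointly Gaussian pair with the same first two moments. Then replace $s$ by $(s+\eta\zeta)/(1+\eta)$, with $\zeta$ independent and uniform on the unit sphere, and add independent $N(0,\eta^2/n)$ variables to the entries of $V$. Rescale $\Gamma$, and add independent Gaussian noise to $g$ and $\Gamma$, to restore (i) and (ii). The value changes by $O_r(\eta)$, and the covariance of $V$ still has norm $o(1)$. Fix $\eta$ small.

\noindent{\bf Step 2: the iteration.}
Draw independent fields $(g_i^0)_{i\le n}$ and $\Gamma^0$ with the laws in (i) and (ii). At time $t\ge1$, draw the rows $S_i^t$ independently from the conditional law of $s$, given the label of $i$ and $g=g_i^{t-1}$. Draw $V^t$ from the conditional law of $V$ given $\Gamma=\Gamma^{t-1}$. Query $S^t$ and $V^t$.

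Let $s^t,g^t$ denote the rows at a uniformly random index. In \eqref{decouple}, the matrices $H_a,H_a'$ for $(S^t,V^t)$ are block columns of the Cholesky factors of the empirical Gram matrices up to time $t$. Define $(g_i^t)$ and $\Gamma^t$ as the two fields in \eqref{decouple}, but use instead the Cholesky factors of the deterministic matrices
\begin{equation}\label{gram}
\big(\E (V^{k})^T\Sigma_aV^{l}\big)_{k,l\le t},\qquad \big(\E\one_{a=b}(s^k-\E s)(s^l-\E s)^T\big)_{k,l\le t}.
\end{equation}
By induction, these fields are exactly Gaussian, with the laws in (i) and (ii) and with cross-covariances given by \eqref{gram}.

The histories of the rows are i.i.d.\ within each cluster. The matrices $V^t,\Gamma^t$ are jointly Gaussian, with bounded second moments and covariance of norm $o(1)$. So, over a bounded number of steps, all empirical Gram matrices and inner products are within $o_P(1)$ of their means. By Step 1, the matrices \eqref{gram} are bounded below by a positive multiple of $I$. Thus the empirical and deterministic Cholesky factors differ by $o_P(1)$. For any fixed weights $\pi_t$, \eqref{decouple} now gives
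\[
\B\Big(\sum_t\pi_tS^t,\sum_t\pi_tV^t\Big)=\sum_{k,l}\pi_k\pi_lb_{kl}+o_P(1),
\]
where
\begin{equation}\label{bkl}
b_{kl}=T|\E s|^2+2\ip{\E V,\mu m^T}+2\E\ip{s^k,g^l}+2\E\ip{\Gamma^k,V^l}-\E\ip{V^k,V^l}.
\end{equation}

\noindent{\bf Step 3: the overlaps.}
Given $0\preceq R'_a\preceq R_a$, split $g$ into independent Gaussian parts, the first of which, $g'$, has covariance $R_a'$. Do this so that $s$ is independent of $g'$ given $(a,g)$. Let $\mathsf Q(R')$ be the pair $(Q_1,Q_2)$ computed from $\E[s\mid a,g']$ in place of $s$. Likewise, given $0\preceq Q_a'\preceq Q_a$, split off a part $\Gamma'$ of $\Gamma$, and let $\mathsf R(Q')$ be the pair $(R_1,R_2)$ computed from $\E[V\mid\Gamma']$. By Jensen's inequality, both maps are monotone in the semidefinite order, and they are bounded by $Q$ and $R$. Hence the sequences
\[
Q^{(0)}=R^{(0)}=0,\qquad Q^{(k+1)}=\mathsf Q(R^{(k)}),\qquad R^{(k+1)}=\mathsf R(Q^{(k)})
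\]
are increasing and bounded.

For $k<l$, the fields at times $k$ and $l$ have cross-covariances given by $R^{(k)}$ and $Q^{(k)}$. This is clear for $k=0$. It propagates because two Gaussian fields with such a cross-covariance consist of a common part and two independent parts.

Fix $N=2\ell^2$ and $\ve_1>0$. There is $1\le t_0\le CN/\ve_1$ such that all traces in these sequences increase by at most $\ve_1$ between $t_0$ and $t_0+N$. Let $k,l\in(t_0,t_0+N]$. The last three terms of \eqref{bkl} equal their counterparts in $\val$ when $l=k-1$, $l=k+1$ and $l=k$, respectively. Otherwise they equal $2\E\ip{s,g'}$, $2\E\ip{\Gamma',V}$ and $-\E\|\E[V\mid\Gamma']\|_F^2$, at levels in this window. By Cauchy--Schwarz and $\Sigma_a\succeq L^{-1}I$, these vary by $O(\sqrt{\ve_1})$. So there are bounded numbers with $\beta+\beta_-+\beta_++\beta_0=\val$ and
\[
b_{kl}=\beta+\beta_-\one_{l=k-1}+\beta_+\one_{l=k+1}+\beta_0\one_{l=k}+O(\sqrt{\ve_1}).
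\]

\noindent{\bf Step 4: superposition.}
Let $\pi^0$ equal $1/N$ on the window. Cut the window into $\ell$ intervals of length $2\ell$. For $1\le d\le\ell$, let $\pi^d$ equal $N^{-1/2}$ on the first half of the $d$th interval, $-N^{-1/2}$ on its second half, and zero elsewhere. Let $S$ be the concatenation of the matrices $\sum_t\pi_t^dS^t$ over $d=0,\dots,\ell$, and define $\hat V$ in the same way. The weight $\pi^0$ picks out $\beta$, and the others pick out $\beta_-+\beta_++\beta_0$. Thus
\[
\B(S,\hat V)=\val+O(1/\ell)+O_\ell(\sqrt{\ve_1})+o_P(1).
\]
The same calculation bounds $\|\hat V\|_F$.

It remains to control the rows of $S$. The covariance of $(g^t)_{t_0\le t<t_0+N}$ is bounded below by Step 1. As $\ve_1\to0$, its law therefore approaches, in total variation, that of a common part plus i.i.d.\ parts. Under the latter law, the $s^t$ in the window are conditionally i.i.d.\ and bounded by $1$. The squared norm of a row of $S$ then has conditional mean at most $1+1/N$ and conditional variance $O(1/\ell)$. For small $\ve_1$, it follows that $\sum_i(|S_i|^2-1)_+\le Cn/\sqrt\ell$ w.h.p. Shrink the rows of norm above $1$, apply \eqref{lip}, and take $\ell$ large.

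The last claim holds because the entries of $V^t$ are Gaussian with variance $O(n^{-1/3})$. \qed

\section{Proof of Proposition~\ref{upper}}\label{app:upper}
\begin{lemma}\label{sample}
Let $\|A\|\le C$, let $Z$ be feasible, and let $M\succeq0$. For each $r$ there is $S_0\in\R^{n\times r}$ with $\ip{M,S_0S_0^T}\le C\ip{M,Z}$ and
\[
\frac{\|S_0S_0^T-Z\|_F^2}{n^2}+|F(S_0S_0^T)-F(Z)|^2+\frac1n\sum_i(|S_{0,i}|-1)^2\le\frac Cr .
\]
\end{lemma}
\begin{proof}
Take independent $N(0,Z/r)$ columns. Both bounds hold in expectation, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{dual}
For fixed $\delta>0$, one can compute with $O_\delta(\log^3n)$ queries a diagonal matrix $D$ with $cI\preceq D\preceq(C/\delta)I$ such that, w.h.p., $D\succeq A$ and $\tr D/n\le\OPT+C\delta$.
\end{lemma}
\begin{proof}
Let $\Lambda=1/\delta$, $h=\delta^3$ and $N=\lceil\delta^{-4}\log n\rceil$. For $t=1,\dots,N$, put
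\[
M_t=\sum_{k<t}(A-D^k),\qquad Z^t=\frac{n\exp(hM_t)}{\tr\exp(hM_t)},\qquad D^t=\Lambda\diag(\one\{\tilde Z^t_{ii}>1\}),
\]
where $\tilde Z^t_{ii}$ are estimates with $\sum_i|\tilde Z^t_{ii}-Z^t_{ii}|\le\delta^2n$. To obtain them, apply a Taylor polynomial of $\exp(hM_t/2)$ of degree $O_\delta(\log n)$ to $O_\delta(\log n)$ fresh Gaussian vectors. By chi-square concentration, this estimates every diagonal entry of $\exp(hM_t)$ to any fixed relative accuracy, w.h.p.\ in all rounds.

Let $\tau=\sum_i(Z^t_{ii}-1)_+/n$. Since $\tr Z^t=n$, we have $\sum_i|Z_{ii}^t-1|=2n\tau$. Normalizing the rows of a factor of $Z^t$ gives $F(Z^t)\le\OPT+C\sqrt\tau$, by \eqref{lip}. Therefore
\[
\frac{\ip{A-D^t,Z^t}+\tr D^t}n\le\OPT+C\sqrt\tau-\Lambda\tau+\delta\le\OPT+C\delta .
\]
By the Golden--Thompson inequality, $\log\tr\exp(hM_t)$ increases in round $t$ by at most $h\ip{A-D^t,Z^t}/n+Ch^2\Lambda^2$. Let $D'$ be the average of the $D^t$. Summing gives
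\[
\lambda_{\max}(A-D')\le\frac{\log\tr\exp(hM_{N+1})}{hN}\le\OPT-\frac{\tr D'}n+C\delta .
\]
Estimate the middle quantity from above, within $\delta$, and add this multiple of $I$ to $D'$. W.h.p.\ all $A_{ii}\ge c$, so clipping the entries to $[c,C/\delta]$ then changes nothing.
\end{proof}

\begin{lemma}\label{edge}
For every small fixed $\eta>0$, w.h.p.\ $D-A$ has at most $C\eta n$ eigenvalues below $\eta$. The constant $C$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{query}, there is a copy $\tilde\Z$ of $\Z$, independent of $D$, such that $\tilde A=\tilde\Z\tilde\Z^T/n$ differs from $A$ by a matrix of rank $o(n)$. So it suffices to treat $D-\tilde A$. Let $\phi(\tilde\Z)=\tr(\tilde A-D)_+$. Since $D\succeq A$ w.h.p., and $\phi\le\tr\tilde A$ always, we have $\E\phi=o(n)$.

Let the columns of $O$ be the $k$ orthonormal eigenvectors of $D-\tilde A$ with eigenvalue below $\eta$, and put $O'=\tilde\Z^TO/\sqrt n$. Then $O'^TO'\succeq(c-\eta)I$. Let $\Z^\sharp=\sqrt{1-\eta}\,\tilde\Z+\sqrt\eta\,\Z'$, with $\Z'$ another independent copy. On the event $\|\tilde A\|\le C$,
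\[
O^T\big(\Z^\sharp(\Z^{\sharp})^T/n-D\big)O\succeq\sqrt{\eta(1-\eta)/n}\,(M+M^T)-C\eta I,\qquad M=O^T\Z'O' .
\]
Given $(D,\tilde\Z)$, the entries of $M$ are jointly Gaussian with covariance at least $cI$. The function $\tr(\cdot)_+$ is convex and monotone, and it does not increase under compression. Comparing $M$ with a matrix of independent entries, we get
\[
\E[\phi(\Z^\sharp)\mid D,\tilde\Z]\ge c\sqrt{\eta/n}\,k^{3/2}-C\eta k .
\]
This exceeds $\eta^2n$ when $k\ge C'\eta n$. But $\E\phi(\Z^\sharp)=\E\phi(\tilde\Z)=o(n)$, so that event has vanishing probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Take $r$ large, then $\eta$ small, and put $\ve'=\delta=\eta^3$. Suppose that, along a subsequence, the conclusion fails on an event $\mathcal E$ of probability bounded below. We may assume that $\|A\|\le C$ and that the conclusions of Lemmas~\ref{dual} and~\ref{edge} hold on $\mathcal E$. The violating matrices form a compact set. Choose one, $Z$, measurably. Then $\ip{D-A,Z}\le C\eta^3n$. Take $S_0$ from Lemma~\ref{sample} with $M=D-A$, and put $S_0=0$ off $\mathcal E$.

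\noindent{\bf Step 1: the hint.}
After $D$ has been computed, give the procedure the matrix $\Xi=\eta^{1/4}S_0+\Omega$, where $\Omega$ is independent and standard Gaussian. With $\Lambda'=C/\delta$, it computes
\[
S_1=\eta^{-1/4}\Pi\,\Xi,\qquad \Pi=\big(I-(D-A)/\Lambda'\big)^{\lceil\Lambda'/\eta^2\rceil}.
\]
On $\mathcal E$ we have $(I-\Pi)^2\preceq2\eta^{-2}(D-A)$, and $\tr\Pi^2\le C\eta n$ by Lemma~\ref{edge}. Outside an event of vanishing probability,
\[
\|S_1-S_0\|_F^2\le2\|(I-\Pi)S_0\|_F^2+2\eta^{-1/2}\|\Pi\Omega\|_F^2\le Cr\sqrt\eta\,n .
\]
The procedure normalizes the rows of $S_1$ to get $S$. It queries $S$, computes $V=Y^TS/n$, and queries $V$. By \eqref{lip}, both $\|SS^T-Z\|_F/n$ and $|\B(S,V)-\OPT|$ are at most $C/\sqrt r$. Add arbitrary queries so that each of the four matrices $\mathsf Z_a,\mathsf Z_a'$ has the same deterministic number of columns, which is at least $r$ and is $O(\log^3n)$. The identity \eqref{split} is algebraic, so \eqref{decouple} remains valid.

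Had $\Xi$ been an independent standard Gaussian matrix, the array $\mathsf Z$ of all answers would be standard Gaussian. The density of the actual experiment with respect to that one is
\[
\exp\big(\eta^{1/4}\ip{S_0,\Xi}-\sqrt\eta\,\|S_0\|_F^2/2\big),
\]
which is at most $\exp(C\sqrt\eta\,n)$ w.h.p. Remove all the exceptional events from $\mathcal E$.

\noindent{\bf Step 2: conditioning.}
Consider $\OPT$, the matrices $H_a,H'_a$, and the two empirical laws of the rows of $S$, the latter in the $W_2$ metric. Their joint range is covered by $e^{o(n)}$ cells of diameter $\eta$. Restrict $\mathcal E$ to the most likely cell.

Suppose that, conditionally on the current event, some unit linear functional of $V$ has variance above $\theta=n^{-1/3}$. Let $\zeta$ be this functional minus its mean. Since $|\zeta|\le C$, we have $\E\zeta_+=\E\zeta_-\ge c\theta$. So both $\{\zeta\ge0\}$ and $\{\zeta<0\}$ have conditional probability at least $c\theta$. Moreover, conditioning on one of them increases $\|\E V\|_F^2$ by at least $c\theta^2$. This can happen at most $C/\theta^2$ times. We arrive at $\mathcal E'\subset\mathcal E$, of probability $e^{-o(n)}$, given which $V$ satisfies (iii).

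\noindent{\bf Step 3: the system.}
Condition on $\mathcal E'$. The law of $\mathsf Z$ has density at most $\exp(C\sqrt\eta\,n)$ with respect to the standard Gaussian law. Talagrand's inequality \cite{Tal} bounds the squared $W_2$ distance to the standard Gaussian law by twice the relative entropy. So there is a coupled standard Gaussian array $\tilde{\mathsf Z}$ with $\E\|\mathsf Z-\tilde{\mathsf Z}\|_F^2\le C\sqrt\eta\,n$.

Let $i$ be an independent uniform index, let $a$ be its label, and put $s=S_i$. Together with $V$, this defines $Q_b$ and $R_b$. They are within $O(\eta)$ of $H_b'^TH'_b$ and $H_b^TH_b$ throughout the cell. By polar decomposition, there are deterministic $\bar H_b,\bar H_b'$ within $O_r(\sqrt\eta)$ of $H_b,H_b'$ whose Gram matrices are exactly $R_b,Q_b$. Let $g$ be row $i$ of $\tilde{\mathsf Z}_a\bar H_a$, and put $\Gamma=n^{-1/2}\sum_b\Sigma_b^{1/2}\tilde{\mathsf Z}'_b\bar H'_b$.

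This is a cavity system, and \eqref{decouple} gives $\val=\E\B(S,V)+O_r(\eta^{1/4})+o(1)$. Hence, on $\mathcal E'$,
\[
|\val-\OPT|\le C/\sqrt r+O_r(\eta^{1/4})<\ve,
\]
and \eqref{close} holds by the choice of the cell. This contradicts $\mathcal E'\subset\mathcal E$.
\end{proof}

\noindent{\bf Remark on additional terms.}
Add to $F(Z)$ a fixed number of terms $\pm(\xi^{k})^TZ\xi^k/n^2$, where the vectors $\xi^k\in\R^n$ are deterministic with bounded entries and $\|\sum_k\xi^k(\xi^{k})^T\|\le Cn$. The proof is unchanged, except that the cells also record $S^T\xi^k/n$. It used only $\|A\|\le C$, $A_{ii}\ge c$, and the bounded rank of $A-\Z\Z^T/n$. The resulting system carries the extra variable $\xi=(\xi^k_i)_k$. Its field $g$ is $N(0,R_a)$ given $(a,\xi)$, and its value gains $\sum_k\pm|\E\xi_ks|^2$. The constants $r,\ve'$ do not depend on the number of terms.

\section{Proofs for Section~\ref{sec:exact}}\label{app:scalar}
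\begin{proof}[Proof of Lemma~\ref{maximizer}]
Increasing rearrangement does not decrease $\Psi$, so a maximizer exists by Helly's theorem. If $m=0$, then $|j|\le\sqrt q$ gives $\Psi\le(1+\sqrt\alpha)^2$. For $f=\ve(z+\beta)$, clipped to $[-1,1]$,
\[
\Psi-(1+\sqrt\alpha)^2=\ve^2\big[(1+\sqrt\alpha)(\rho/\sqrt\alpha-1)\beta^2+O(\beta^4)\big]+O(\ve^4).
\]
This is positive for small $\beta$ and smaller $\ve$. So maximizers have $m\ne0$, and the symmetry $f(z)\mapsto-f(-z)$ lets us take $m>0$. Comparison with $f(-z)$ shows $j\ge0$.

\noindent{\bf The case $q=1$ is impossible.}
Suppose $|f|=1$. Changing signs on small sets shows that $f=\mathrm{sign}(h)$. Hence $j=2\varphi(\nu)$, and also $N^2\ge\alpha$. Since $\E h^{-2}=\infty$, there is $\beta>0$ such that $\phi=1/(|h|+\beta)$ satisfies $\alpha\E\phi^2=N^2$. The derivative of $\Psi(f\sqrt{1-\ve\phi^2})$ at $\ve=0$ is
\[
(\E\phi+N)^2-U(\E\phi+N-\beta N^2/\alpha)\ge U(\E\phi+\beta-j).
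\]
The density of $|h|$ at $y\ge0$ is at least $j\exp(-y^2/2)$. Put $j_0=\sqrt{2/\pi}$, so that $j\le j_0<1$. By Jensen's inequality,
\[
\E\phi+\beta\ge\frac j{j_0}\Big(\frac1{j_0+\beta}+\beta\Big)\ge\frac j{j_0}(2-j_0)>j .
\]
The derivative is positive, a contradiction.

\noindent{\bf The equation.}
Since $q<1$, $\Psi$ is a smooth function of $(j,m,q,\E t)$ near the optimum. Changing $f$ on small sets shows that, almost everywhere, $f$ maximizes
\[
y\mapsto hy+(U'/U)\sqrt{1-y^2}-by^2/2 .
\]
So $f$ has the sign of $h$ and solves \eqref{kkt}. Whatever the sign of $b$, the right side of \eqref{kkt} is convex in $f\ge0$. Thus $f$ is odd in $h$, and it is increasing and concave on $h>0$, with a possible jump at zero. Also $K$ is even and strictly decreasing in $|h|$.

\noindent{\bf The sign of $b$.}
Put $\kappa=\E K-j$, $B_1=\E Kf$ and $J=-\E zK$. Since $U=\E K+\alpha e$, we have $\kappa=N-\alpha e=beN$. Multiplying \eqref{kkt} by $K$ gives
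\begin{equation}\label{stein}
\nu\E K=m+bB_1+J .
\end{equation}
The Gaussian convolution of an even unimodal function or measure is even and unimodal. Applied to $K$, this gives $J>0$. Applied to the derivative of $f$, it shows that $\E f$ is concave in the mean of $h$ on $[0,\infty)$. Hence $\nu j\le m$.

Let $\mathsf T=\tanh(\nu|h|)=\E[\mathrm{sign}(h)\mid|h|]$. As $|f|\mathsf T$ increases and $K$ decreases in $|h|$, Chebyshev's association inequality gives $B_1=\E K|f|\mathsf T\le m\E K\le me\sqrt\alpha$. By \eqref{stein},
\[
\kappa\Big(\nu-\frac{B_1}{eN}\Big)\ge J>0,\qquad \nu-\frac{B_1}{eN}\ge\frac{m(\rho-\sqrt\alpha)}N>0 .
\]
So $\kappa>0$, and hence $b>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stability}]
Keep the notation above. Put $\beta=bU/U'$ and $d=1/(1+bKt^2)=1/(1+\beta t^3)$. Differentiating \eqref{kkt} in $h$ gives
\[
f'=Kt^2d,\qquad K'=-K^2df,\qquad (Kf)'=K^2d(1-2f^2).
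\]
Let
\[
P_1=\E K^2(1-d)=b\,\E K^3dt^2,\qquad P_2=\E K^2df^2,\qquad P=P_1+2P_2+e\kappa .
\]
We have $\kappa/b=eN=\E K^2+e\kappa$, and $\kappa=\E(K-f')$ by Gaussian integration by parts. Hence
\begin{equation}\label{ids}
eN-\E(Kf)'=P,\qquad \E Kdf^2=b(P_1+P_2+e\kappa),\qquad J=\E K^2d|f|\mathsf T .
\end{equation}

Let $B_2=\E Kf^2$ and choose $\chi=(B_1+em)/(B_2+eq)$. The claim becomes
\begin{equation}\label{claim}
\E K-\chi(B_1+em)<e\alpha/\rho .
\end{equation}
Multiplying \eqref{kkt} by $Kf$ gives $\nu B_1=q+bB_2-\E(Kf)'$. Also $e\nu m=eN-q+ebq$. Therefore $\nu(B_1+em)=b(B_2+eq)+P$. Multiply \eqref{claim} by $\nu$, and use \eqref{stein} and $\nu e\alpha/\rho=m(1-eb)$. The claim reduces to $J<\chi P$.

It suffices to find $\phi\ge K^2d|f|$ such that $\E\phi\le P$ and $\phi/(Kf^2)$ is nonincreasing in $|h|$. Indeed, $\phi/((K+e)f^2)$ is then nonincreasing, while $\mathsf T$ increases. Association under the weight $(K+e)f^2$ gives
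\[
J\le\E\phi\mathsf T\le\E\phi\cdot\frac{\E(K+e)f^2\mathsf T}{\E(K+e)f^2}<P\,\frac{\E(K+e)|f|\mathsf T}{\E(K+e)f^2}=\chi P .
\]

If $\beta\le1/2$, take $\phi=K^2d|f|$. Monotonicity holds because $t/(1+\beta t^3)$ increases on $[0,1]$. Since $t+|f|\ge1$, Cauchy--Schwarz and \eqref{ids} give
\[
\E\phi\le\E K^2d|f|t+P_2\le\sqrt{P_1(P_1+P_2+e\kappa)}+P_2\le P .
\]

If $\beta>1/2$, take $\phi=K^2d(\beta t^3+2f^2)$, so that $\E\phi=P_1+2P_2$. The bound $\beta t^3+2f^2\ge|f|$ is clear for $|f|\ge1/2$. Otherwise $\beta t^3>1/8\ge|f|-2f^2$. Finally, $\phi/(Kf^2)$ is a constant times
\[
\frac{t(2+\beta t^3)}{1+\beta t^3}+\frac{\beta t^3}{1+\beta t^3}\cdot\frac{t^3}{1-t^2}.
\]
Both terms increase in $t$. For the first, the logarithmic derivative with respect to $\log t$ is $1-3y/((1+y)(2+y))>0$, where $y=\beta t^3$.
\end{proof}

\section{Proofs of Theorems~\ref{threshold} and~\ref{exact} for product noise}
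Here the $\Sigma_a$ are diagonal. For Theorem~\ref{exact}, we again reduce to $\Sigma_a=I$. Fix $r$, a deterministic set $\mathcal S$ of $n\times r$ matrices with rows of norm at most $1$, a set of features $\mathcal J$, and $\beta>0$. Define
\[
M_{\mathcal J}=\sup\{\B(S,V):\ S\in\mathcal S,\ \|V\|_F\le C,\ |V_k|\le\beta\text{ for }k\notin\mathcal J\}.
\]
Let $M'_{\mathcal J}$ be the same quantity after the noise in the columns outside $\mathcal J$ is replaced by Gaussian noise with the same variances.

\begin{lemma}\label{replace}
For $\ve>0$ there is $\beta=\beta(r,\ve,L)>0$ such that, uniformly in $\mathcal S$ and $\mathcal J$,
\[
\mathbb P(|M_{\mathcal J}-\E M_{\mathcal J}'|>C\ve)\le2\exp(-c\ve^2n).
\]
The same holds if $\Theta|S^Tu/n|^2$, with $|\Theta|\le C$, is subtracted from $\B$.
\end{lemma}
\begin{proof}
The quantity $M_{\mathcal J}$ is a convex, $Cn^{-1/2}$-Lipschitz function of independent bounded entries. By Talagrand's convex concentration inequality \cite{Ver}, it is sub-gaussian at scale $Cn^{-1/2}$. It remains to compare the means.

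At a cost $C\ve$, restrict $(S,V)$ to a net of size $\exp(C_1n)$, where $C_1=C_1(r,\ve,L)$. At a further cost $\ve$, replace the maximum by $(\tau n)^{-1}\log\sum\exp(\tau n\B)$, with $\tau=C_1/\ve$. The coefficient of the noise entry $z_{ik}$ in $n\B$ is at most $4|V_k|$ in absolute value. So the third derivative in $z_{ik}$ is at most $C\tau^2/n$ times the Gibbs average of $|V_k|^3$.

If $k\notin\mathcal J$ and $\tau\beta\le1$, a bounded change in $z_{ik}$ changes the Gibbs weights by a bounded factor. Interpolate between the two noises by $\sqrt t\,z_{ik}+\sqrt{1-t}\,z'_{ik}$. Use Gaussian integration by parts for $z'_{ik}$, and for $z=z_{ik}$ use
\[
|\E z\phi(z)-\E z^2\,\E\phi'(z)|\le C\sup_{|y|\le L}|\phi''(y)| .
\]
The second-order terms cancel. Since $\sum_{k\notin\mathcal J}|V_k|^3\le C\beta$, the total change in the mean is at most $C\tau^2\beta$. Take $\beta$ small.
\end{proof}

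\noindent{\bf Lower bounds.}
In the systems built in Sections~\ref{sec:threshold} and~\ref{sec:exact}, the rows of $\E V$ are $O(\|\mu\|_\infty)$. Proposition~\ref{lower} and Lemma~\ref{replace}, with $\mathcal J=\emptyset$, therefore give the same lower bounds on $\OPT$ as for Gaussian noise.

\noindent{\bf A few extra features.}
Fix a set $\mathcal J$ of bounded size. For $k\in\mathcal J$, let $\xi^k$ be column $k$ of the product noise, centered within each cluster. Let $F'$ be the objective for an independent sample with Gaussian noise in all $p$ columns, and put
\[
F_\xi(Z)=F'(Z)+\sum_{k\in\mathcal J}(\xi^{k})^TZ\xi^k/n^2 .
\]
Since $\|\mu\|_\infty\to0$, we can couple so that $M'_{\mathcal J}\le\sup_{S\in\mathcal S}F_\xi(SS^T)+o_P(1)$. Condition on the $\xi^k$, and apply the remark at the end of Appendix~\ref{app:upper}. The cavity value gains $\|\E\xi s^T\|_F^2$. Here $\E[\xi\mid a]=0$, and $\E[\xi\xi^T\mid a]$ is, up to $o_P(1)$, the restriction of $\Sigma_a$ to $\mathcal J$. We check that both certificates absorb this gain.

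In \eqref{squares}, put $\tilde s=s-m_a-K_ag$. Then
\[
\|\E\xi s^T\|_F^2=\|\E\xi\tilde s^T\|_F^2\le\|\E K_a\xi\xi^T\|\ \E K_a^{-1}|\tilde s|^2,
\]
and $\|\E K_a\xi\xi^T\|\le1-1/\|G\|+o_P(1)$. So a fixed fraction of the second term of \eqref{squares} survives.

In \eqref{cert}, write $\tilde y=\tilde y_0+\tilde y_1$ with $\tilde y_0=\E[\tilde y\mid x,\zeta]$. Then $\E\tilde y^2/K=\E\tilde y_0^2/K+\E\tilde y_1^2/K$. The Cauchy--Schwarz step there involves only $\tilde y_0$. The gain involves only $\tilde y_1$:
\[
|\E\xi y|^2=|\E\xi\tilde y_1|^2\le(\E K+o_P(1))\,\E\tilde y_1^2/K .
\]
Since $\E K<U$, \eqref{curvature} survives with a smaller $c_0$. In neither case do the constants depend on $|\mathcal J|$.

\noindent{\bf Upper bounds.}
W.h.p., for every $S\in\mathcal S$ the maximizer $V=Y^TS/n$ has norm at most $C$. It therefore has at most $C^2/\beta^2$ rows of norm above $\beta$. There are polynomially many sets $\mathcal J$ of that size. By Lemma~\ref{replace} and a union bound, w.h.p.
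\begin{equation}\label{transfer}
\sup_{S\in\mathcal S}F(SS^T)\le\max_{|\mathcal J|\le C^2/\beta^2}\E M'_{\mathcal J}+C\ve .
\end{equation}
The variables $M'_{\mathcal J}$ have bounded second moments, so upper bounds that hold w.h.p.\ pass to their means.

For Theorem~\ref{threshold}(b), subtract $\Theta u^TZu/n^2$ from all objectives, and let $\mathcal S$ be unrestricted. All cavity values are then at most $\bar D$. By \eqref{transfer} and Lemma~\ref{sample}, $F(Z)\le\bar D+\Theta u^TZu/n^2+o_P(1)$ uniformly over feasible $Z$. Together with $\OPT\ge\bar D+c$, this proves the claim.

For Theorems~\ref{threshold}(a) and~\ref{exact}, let $\mathcal L$ be $\bar D$ and $\Psi(f)$, respectively. In the same way, $\OPT\le\mathcal L+o_P(1)$. Call $Z$ $\delta$-good if it satisfies the conclusion about $\hat Z$ up to $\delta$. In the first case this means $\|Z\|_F\le\delta n$. In the second it means $\|Z-yy^T\|_F\le\delta n$ for some $y$ such that the empirical law of $(\bar x_iy_i)_i$ is within $\delta$ of the law of $f(z)$ in $W_2$.

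The Gaussian proofs, applied to $F_\xi$, give $\delta'>0$, independent of $\mathcal J$, such that w.h.p.\ $F_\xi(Z)\le\mathcal L-\delta'$ for every feasible $Z$ that is not $\delta$-good. Take $r$ large, let $\mathcal S$ consist of the $S$ with unit rows for which $SS^T$ is not $\delta$-good, and take $\ve$ small. By \eqref{transfer} and Lemma~\ref{sample}, w.h.p.\ every feasible $Z$ that is not $2\delta$-good has $F(Z)\le\mathcal L-\delta'/2$. Since $F(\hat Z)\ge\mathcal L-o_P(1)$, the solution $\hat Z$ is $2\delta$-good w.h.p., for every $\delta>0$. \qed

\end{document}
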